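\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Binary Associative Memories Span Their Null Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace associative memory stores messages that satisfy sparse linear constraints $Bx=0$, and its learning phase starts from the orthogonal complement of the dataset. For binary messages, this complement equals the row space of $B$ only if the $\pm1$ solutions span the whole real null space. This paper asks when they do. For random signed matrices with even row weights, we show that there is no intermediate phase. Above the first moment threshold the dataset is empty. Below it, subject to one necessary parity condition, the dataset spans the null space without losing a single dimension. This holds for every fixed column weight $d\ge2$ and even row weight $r\ge4$, and for irregular rows that are much heavier than the columns. In the latter case, the Hebbian matrix of the dataset converges in operator norm to the projection onto the null space. The proof certifies the exact dimension through a statistic of only two messages.
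\end{abstract}

\section{Introduction}
\label{sec:intro}

An associative memory learns a network from a dataset of $n$-length messages and later uses the network to remove errors from a query. The Hopfield network~\cite{Hop} holds about $n/\log n$ unstructured binary messages~\cite{MPRV}. Exponential capacity becomes possible when the messages obey sparse constraints~\cite{KSS,CF,MR}.

In the design of Mazumdar and Rawat~\cite{MR}, the dataset is the null space of a sparse random $m\times n$ matrix $B$. The learner computes a basis $A$ of the orthogonal complement of the dataset. Then $A=DB$ for an invertible $D$, and $B$ is extracted by square dictionary learning~\cite{SWW,Ada,BN}. The same procedure is proposed in \cite[Theorem~3]{MR} for the binary dataset
\[
\cM=\{x\in\{\pm1\}^n:\ Bx=0\}.
\]
Here the relation $A=DB$ needs a property that is not addressed there, namely $\spn\cM=\ker B$. This property can fail. The equations $x_1+x_2+x_3+x_4=0$ and $x_1-x_2=0$ define a plane, but their only binary solutions are $\pm(1,1,-1,-1)$. A learner who sees them finds a constraint that is not in the row space of $B$. The size of $\cM$ does not settle the matter, since a further constraint such as $x_1=x_2$ may discard only half of the messages.

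In this paper we ask how many random constraints can be imposed before such spurious constraints appear. One might expect them to show up as the dataset thins out. We prove that they do not appear at any density below the one at which the dataset vanishes. We also find that the binary dataset of \cite{MR}, as defined there, is empty with high probability (w.h.p.) for parity reasons, and we determine when it is nonempty and spanning once this is repaired.

Earlier work on such systems concerns the existence, number and distances of solutions. Potukuchi~\cite{Pot} and Altschuler and Niles-Weed~\cite{ANW} show that random matrices have discrepancy at most one when $n\ge Cm\log m$. The regular case is a balanced occupation problem, for which Zdeborov\'a and M\'ezard~\cite{ZM} predicted that the first moment gives the threshold. For unsigned regular problems, Moore~\cite{Moo} established the threshold for $1$-in-$r$ constraints, and Panagiotou and Pasch~\cite{PP} for $2$-in-$4$ constraints. Freezing in random integer programs is studied in \cite{AAP}. Our threshold is thus at the expected place, and our contribution is the structure of the dataset below it. We know of no earlier result that determines the span of the solutions in any of these models.

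The closest results in technique concern the covariance matrix of the Sherrington--Kirkpatrick model. El Alaoui and Gaitonde~\cite{EG} find an approximate inverse with Frobenius error $O(1)$, and Brennecke et al.~\cite{BSXY} obtain error $o(1)$ in operator norm. In our problem the constraints are hard and the covariance matrix is singular. A Frobenius error of $O(1)$ would leave room for finitely many spurious constraints, so we have to make this error small.

Sec.~\ref{sec:main} gives the models and results. Sec.~\ref{sec:proof} proves the main theorem, with two counting estimates deferred to the appendix. Sec.~\ref{sec:columns} treats the model of \cite{MR}, and Sec.~\ref{sec:learning} treats the learning phase.

\section{Main results and techniques}
\label{sec:main}

\subsection{Model for datasets}

Let $G$ be a bipartite multigraph with variables $[n]$, checks $[m]$ and edge set $E$. Every variable has degree $d$, so there are $N=dn$ edges. An edge $e$ joins a variable $j(e)$ to a check $i(e)$ and carries an independent uniform sign $\sigma_e$. We set
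\[
(Bx)_i=\sum_{e:\,i(e)=i}\sigma_e\,x_{j(e)} .
\]
The degree $r_i$ of check $i$ is the \emph{weight} of row $i$. Throughout, $\epsilon\in(0,1)$ is fixed, $n\to\infty$, $2\le d\le n$, $m\ge n^{\epsilon}$, and $k=n-m$. Logarithms are natural unless a base is shown.

\subsubsection{Independent columns}
In the \emph{independent-column model}, every edge picks its check uniformly and independently. This is the multigraph described in \cite[Sec.~2.1]{MR}. The formula for $B$ given there merges parallel edges into one entry, whereas we add their signs. Proposition~\ref{prop:empty} holds under both conventions; our other results use the one above.

\subsubsection{Prescribed row weights}
Fix even weights $r_i\ge4$ with sum $N$, and form $G$ by a uniform matching of half-edges. We consider two cases.
\begin{itemize}
\item In the \emph{regular model}, $d$ and $r_1=\dots=r_m=r$ are constants, and $G$ is conditioned to have no parallel edges.
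\item In the \emph{heavy model}, the weights are arbitrary subject to $\min_i r_i/d\to\infty$.
\end{itemize}
A fixed $x$ satisfies a check of weight $r$ with probability $p_r=\binom{r}{r/2}2^{-r}$. Hence
\[
\E|\cM|=2^{\,n-H},\qquad\text{where}\quad H=\sum_i\log_2(1/p_{r_i}).
\]

\subsubsection{A parity condition}
If $x$ satisfies check $i$, the product of the terms $\sigma_ex_{j(e)}$ at that check is $(-1)^{r_i/2}$. When $d$ is even, multiplying over all checks eliminates $x$. The dataset is therefore empty unless
\[
\prod_{e\in E}\sigma_e=(-1)^{N/2}.
\]
For even $d$, let $\cP$ be this event, which has probability $1/2$, and put $\iota=2$. For odd $d$, let $\cP$ be the sure event and put $\iota=1$.

\subsection{Our main results}

Let $P$ be the orthogonal projection onto $\ker B$. For nonempty $\cM$, define the Hebbian matrix
\[
\Sigma=\frac1{|\cM|}\sum_{x\in\cM}xx^{\top}.
\]
Its range is $\spn\cM$.

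\begin{theorem}
\label{thm:main}
Consider the regular or the heavy model. If $H\ge(1+\epsilon)n$, then w.h.p.\ $\cM$ is empty. If $H\le(1-\epsilon)n$, then conditionally on $\cP$, w.h.p.
\[
\rank B=m\qquad\text{and}\qquad\spn\cM=\ker B .
\]
More precisely, the following hold in this case.
\begin{itemize}
\item[(i)] In the heavy model, $\|\Sigma-P\|_{\rm op}\to0$ and $|\cM|/(\iota2^{n-H})\to1$ in probability.
\item[(ii)] In the regular model, for every $\delta>0$ there is a constant $C$ such that, for large $n$, with probability at least $1-\delta$ we have $\Sigma\succeq P/C$ and $1/C\le|\cM|/2^{n-H}\le C$.
\end{itemize}
\end{theorem}

By Bertrand's postulate, $\binom r{r/2}$ is not a power of two for $r\ge4$. So $H\ne n$ in the regular model, and the theorem decides every pair $(d,r)$. Part (i) says that two classical learning rules, the Hebbian rule and the projection rule~\cite{PGD}, asymptotically agree on this dataset.

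The proof compares the trace of a matrix with the trace of its square, as in the Welch bound~\cite{Wel}. We apply this to $\Sigma^{1/2}\Lambda\Sigma^{1/2}$, where $\Lambda$ is the inverse covariance suggested by the Bethe approximation (cf.~\cite{WT}). Both traces involve at most two messages. They are of order $n$, and we need them to an additive error below one. To reach this precision, we average over the signs and obtain a sum over subgraphs, in the spirit of \cite{ALR}. Its weights are nonnegative, so correlations can be bounded by walks, as in Fisher's bound for the Ising model~\cite{Fis}. Our choice of $\Lambda$ makes the walks contribute at most $k$, and the excess comes from cycles. At constant degree, we condition on the short cycles as in \cite{RW}, and then correct $\Lambda$ on each of them so that its contribution cancels.

We next turn to the model of \cite{MR}.

\begin{proposition}
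\label{prop:empty}
In the independent-column model, with parallel edges added or merged, suppose that $d=o(m)$ and $dn/m\to\infty$. Then w.h.p.\ $\cM$ is empty.
\end{proposition}

This covers all the parameters of \cite[Theorem~3]{MR}, so that statement needs a correction. The obstacle is a row of odd weight, and the natural repair is to condition on there being none.

\begin{theorem}
\label{thm:columns}
Consider the independent-column model with $dn$ even and $\bar r:=dn/m\ge(1+\epsilon)\log m$, conditioned on all row weights being even. If $\frac m2\log_2\bar r\ge(1+\epsilon)n$, then w.h.p.\ $\cM$ is empty. If $\frac m2\log_2\bar r\le(1-\epsilon)n$, then conditionally on $\cP$, w.h.p.\ $\rank B=m$ and
\[
\spn\cM=\ker B,\qquad \|\Sigma-P\|_{\rm op}=o(1),\qquad \log_2|\cM|=n-(1+o(1))\tfrac m2\log_2\bar r .
\]
\end{theorem}

For $d=\Theta(\log n)$ the threshold is $m\sim2n/\log_2\log n$. This is well beyond the $m=cn/\log n$ of \cite[Theorem~3]{MR}. It also rules out a binary version of \cite[Theorem~2]{MR}, where $m=cn$.

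Finally, the learner needs only a small part of the dataset.

\begin{theorem}
\label{thm:learning}
Below the threshold in Theorem~\ref{thm:main} or Theorem~\ref{thm:columns}, and conditionally on $\cP$, w.h.p.\ $\lceil n\log^2n\rceil$ independent uniform messages span $\ker B$. In the regular model with $r\ge6$, w.h.p.\ they determine $B$ up to the order and signs of its rows, and $B$ can be computed from them in polynomial time.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The first assertion follows from Markov's inequality. From now on, assume $H\le(1-\epsilon)n$. Since $p_r\le3/8$, we have $m\le3n/4$.

\subsection{A certificate for the dimension}

For a symmetric $n\times n$ matrix $\Lambda$, define
\[
\Phi(x,x')=(x^{\top}\Lambda x')^2-2x^{\top}\Lambda x+k ,
\]
and let $Y$ be the average of $\Phi$ over $\cM\times\cM$ (with $Y=0$ if $\cM$ is empty). Let $k'=\dim\ker B$. The symmetric matrix $\Sigma^{1/2}\Lambda\Sigma^{1/2}$ has its range in $\ker B$. If $\zeta_1,\dots,\zeta_{k'}$ are its eigenvalues on that space, then
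\begin{equation}
\label{eq:Y}
Y=\tr\big((\Lambda\Sigma)^2\big)-2\tr(\Lambda\Sigma)+k=\sum_{a=1}^{k'}(\zeta_a-1)^2-(k'-k).
\end{equation}
So if $\cM\neq\emptyset$, $\rank B=m$ and $Y<1$, then no $\zeta_a$ is zero and $\cM$ spans $\ker B$.

\subsection{Subgraphs of the bipartite graph defined by $B$}

Let $c_{r,t}$ be the mean of the product of $t$ distinct coordinates of a uniform zero-sum vector in $\{\pm1\}^r$. From $\sum_t\binom rtc_{r,t}y^t=(1-y^2)^{r/2}$ we get $c_{r,t}=0$ for odd $t$, and
\begin{equation}
\label{eq:c}
|c_{r,2t}|=\prod_{b=1}^{t}\frac{2b-1}{r-2b+1},\qquad |c_{r,t}|=|c_{r,r-t}|\le1 .
\end{equation}

\begin{definition}
The \emph{weight} of $F\subseteq E$ is $w(F)=\prod_i c_{r_i,\deg_F(i)}^2$. Its \emph{sources} are the variables of odd degree in $F$, and they form the set $\partial F$. We call $F$ \emph{small} if $|F|\le T:=\log^2n$. We view $F$ as a graph on the endpoints of its edges. If it is connected, its \emph{cycle rank} is the number of edges minus the number of vertices, plus one.
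\end{definition}

We only consider sets of positive weight, so all checks have even degree in $F$. The weight is multiplicative over components. A check contributes $(r_i-1)^{-2}$ if it has degree two, and $1$ if all its edges are present. For a set $I$ of checks, let $F_I$ be the set of all edges at these checks. Put
\[
\tau=\frac{d-1}{N}\sum_i\frac{r_i}{r_i-1}\le\frac{4m}{3n}.
\]
Then $\tau\to0$ in the heavy model, and $\tau=(d-1)/(r-1)<1$ in the regular model. The next two lemmas are proved in the appendix.

\begin{lemma}
\label{lem:small}
(a) For $\ell\le T$, the connected sets with $2\ell$ edges, at most two sources and at least one cycle have expected total weight $O(\tau)$ if $\ell=1$, and $O(\ell^4\tau^{\ell-1})$ if $\ell\ge2$.

(b) In the regular model, for fixed $s$, the connected sets with at most $2T$ edges, at most $s$ sources and cycle rank at least two have expected total weight $O(1/n)$.
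\end{lemma}

\begin{lemma}
\label{lem:large}
For fixed $s$, the sets with at most $s$ sources and $T/2\le|F|\le N-T/2$ have expected total weight $n^{-\omega(1)}$.
\end{lemma}

\subsection{Setting aside the short cycles}

Fix $\eta\in(0,1/16)$. In the regular model, call a cycle \emph{short} if it has at most $L$ checks, and let $\cD$ be the set of checks on short cycles. In the heavy model, let $\cD=\emptyset$. Let $J$ be the set of variables adjacent to $\cD$, and let $E^-=E\setminus F_{\cD}$. We call $G$ \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] The small connected subsets of $E^-$ with at most two sources and at least one cycle have total weight at most $\eta$.
\item[(G2)] $|J|\le J_0$.
\item[(G3)] The sets in Lemma~\ref{lem:large} have total weight at most $n^{-3}$.
\item[(G4)] In the regular model, the sets in Lemma~\ref{lem:small}(b) have total weight at most $n^{-1/2}$.
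\end{itemize}
In the heavy model, take $J_0=0$ and $s=2$. Then $G$ is good w.h.p.\ by the two lemmas.

In the regular model, we choose the constants in order. The sets in (G1) have more than $2L$ edges, so for large $L$ condition (G1) fails with probability at most $\eta$. A short cycle has weight at least $(r-1)^{-2L}$, so the expected number of short cycles is bounded by Lemma~\ref{lem:small}(a). Hence (G2) fails with probability at most $\eta$ for large $J_0$. Finally, choose an integer $\Delta\ge1$ with $2J_0^2\tau^{\Delta}\le\eta$, and put $s=J_0+2+r(\Delta+2L)$. For large $n$, the graph is good with probability at least $1-3\eta$.

We now fix a good graph and arbitrary signs on $F_{\cD}$. All asymptotic estimates below are uniform in these choices. Let $\cR\subseteq\{\pm1\}^J$ be the set of assignments that satisfy the checks in $\cD$, and let $\Sigma_0$ be the mean of $x_Jx_J^{\top}$ over $\cR$. The next lemma is vacuous when $\cD=\emptyset$.

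\begin{lemma}
\label{lem:cycles}
(a) The set $\cR$ is nonempty and $\rank\Sigma_0=|J|-|\cD|$.

(b) Consider the small connected $F\subseteq E^-$ with at most $J_0+2$ sources that either contain two vertices of $J$, or contain a cycle and come within distance $2\Delta$ of $J$. Their total weight is $o(1)$.
\end{lemma}

\begin{proof}
The \emph{piece} of a short cycle is the set of all edges at its checks. Pieces and their unions have weight one. By (G4), the pieces are therefore vertex-disjoint and each has only one cycle. A piece with $\ell\ge2$ checks thus has $\ell$ cycle variables, and $r-2\ge2$ private variables at each check.

(a) It suffices to treat one piece. Its real solution space has dimension $\ell(r-2)$. The two cycle terms at a check sum to $0$ or $\pm2$, so every assignment of the cycle variables extends to a binary solution. Hence the span of the binary solutions projects onto all $\ell$ cycle coordinates. For any one check, we can make its two cycle terms cancel. Its private terms can then form any zero-sum sign vector, and the differences of these solutions span $r-3$ dimensions supported on its private variables. In total we get $\ell+\ell(r-3)=\ell(r-2)$ dimensions.

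(b) In the first case, add to $F$ the pieces containing the two vertices. In the second, add all edges at the checks of a shortest path from $F$ to $J$, and the piece that this path reaches. The resulting set $F^+$ is connected and has cycle rank at least two, at most $2T$ edges and at most $s$ sources. Also $w(F^+)\ge w(F)$, because every modified check now contributes $1$. The added edges lie in a neighborhood of $J$ of bounded size, so each $F^+$ arises from $O(1)$ sets $F$. Now apply (G4).
\end{proof}

\begin{lemma}
\label{lem:rank}
The rows of $B$ are independent modulo $2$, except that they sum to zero when $d$ is even. In particular, $k'\le k+1$. Over the remaining signs, w.h.p.\ $\rank B=m$.
\end{lemma}

\begin{proof}
The rows in $I$ sum to zero modulo $2$ exactly when $F_I$ has no sources. A nonempty such $F_I$ cannot be small. Indeed, its components have weight one and contain cycles, which contradicts (G1) in the heavy model. In the regular model they have minimum degree two and a vertex of degree $r\ge4$, which contradicts (G4). By (G3), the complement of $F_I$ then has fewer than $T/2$ edges. If $d$ is odd, this complement has $n$ sources, which is impossible. If $d$ is even, it has no sources and so must be empty.

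Suppose that $B^{\top}z=0$ for an integer vector $z$ with coprime entries. Then $d$ is even and all $z_i$ are odd. Fix one of the $2^m$ possible residues of $z$ modulo $4$. Changing one sign at variable $j$ changes $(B^{\top}z)_j$ by $2$ modulo $4$. So the congruences $(B^{\top}z)_j\equiv0\pmod 4$, for $j\notin J$, hold independently with probability at most $1/2$ each. The union bound gives $2^{m-n+|J|}=o(1)$.
\end{proof}

We can now define $\Lambda$. With $\Sigma_0^+$ denoting the pseudoinverse, let
\[
\lambda_j=1-\sum_{e\in E^-:\,j(e)=j}\frac1{r_{i(e)}},\qquad M=\Sigma_0^+-I_J,\qquad \Lambda={\rm diag}(\lambda)+M,
\]
where $M$ is extended by zeros outside $J\times J$. We have $0\le\lambda_j\le1$ and $\sum_j\lambda_j=k^-:=k+|\cD|$. By (G2) there are finitely many possibilities for $\Sigma_0$, so $\|M\|_{\rm op}=O(1)$.

\subsection{Averaging over the signs}

Let $\E_0$ denote the mean over independent $x,x'$, each uniform on $\{x\in\{\pm1\}^n:x_J\in\cR\}$. Write $u_j=x_jx'_j$ and $u_U=\prod_{j\in U}u_j$. With $R=\sum_j\lambda_ju_j$ and $Q=x^{\top}Mx'$, we have
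\begin{equation}
\label{eq:Phi}
\Phi=(R^2-k^-)+2RQ+\big(Q^2-2x^{\top}Mx-|\cD|\big).
\end{equation}
Let $Z(U)$ be the total weight of the small sets $F\subseteq E^-$ with $\partial F=U$. Splitting sets into components and using (G1) gives $1\le Z(\emptyset)\le e^{\eta}$. Define
\[
\cL[f]=\sum_UZ(U)\,\E_0[fu_U],\qquad \mu=|\cR|\,2^{n-|J|}\prod_{i\notin\cD}p_{r_i},\qquad X=\frac{|\cM|}{\iota\mu}.
\]

\begin{lemma}
\label{lem:signs}
Averaging over the signs on $E^-$ conditionally on $\cP$, we have
\[
\E X=1,\qquad\E X^2=\cL[1]+o(1),\qquad\E[X^2Y]=\cL[\Phi]+o(1).
\]
\end{lemma}

\begin{proof}
The dataset is empty outside $\cP$, so conditioning multiplies the expectation of any sum over messages by $\iota$. This gives $\E X=1$.

The indicator of the zero-sum vectors in $\{\pm1\}^r$ has Fourier coefficients $p_rc_{r,t}$. The probability that both $x$ and $x'$ satisfy a check $i\notin\cD$ is the autocorrelation of this indicator, which equals
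$p_{r_i}^2\sum_{F\subseteq F_{\{i\}}}c_{r_i,|F|}^2\prod_{e\in F}u_{j(e)}$.
Multiplying over the checks, we get, before conditioning,
\begin{equation}
\label{eq:two}
\E\sum_{x,x'\in\cM}f(x,x')=\mu^2\sum_{F\subseteq E^-}w(F)\,\E_0[fu_{\partial F}].
\end{equation}
Let $f$ be $1$ or $\Phi$. Then $|f|=O(n^2)$, and by \eqref{eq:Phi} only sets with at most $|J|+2$ sources contribute.

If $d$ is odd, such a set misses at least $n-|J|-2$ edges. By (G3), the sum on the right of \eqref{eq:two} is $\cL[f]+o(1)$.

If $d$ is even, the product of $u_{j(e)}$ over $E$ is $1$. So is the product over $F_{\cD}$, since $x$ and $x'$ both satisfy $\cD$. Hence $F$ and $E^-\setminus F$ contribute equally. The terms for which neither is small are covered by (G3), and the sum is $2\cL[f]+o(1)$.

In both cases, multiplying by $\iota$ and dividing by $(\iota\mu)^2$ proves the lemma.
\end{proof}

\subsection{Bounding correlations by walks}

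For a sequence $\mathbf v$ of variables, let $\Gamma(\mathbf v)=Z(U)/Z(\emptyset)$, where $U$ is the set of variables that occur in $\mathbf v$ an odd number of times. If the entries of $\mathbf v$ are distinct, let $\cC(\mathbf v)$ be the total weight of the small \emph{connected} subsets of $E^-$ with exactly these sources. Set $\cC(j,j)=1$, and set $\cC=0$ on all other sequences with a repeated entry. Note that $\cC$ vanishes on sequences of odd length. Then
\begin{equation}
\label{eq:peel}
\Gamma(\mathbf v)\le\sum_{I\ni1}\cC(\mathbf v_I)\,\Gamma(\mathbf v_{I^c}),
\end{equation}
where $I$ ranges over sets of positions. Indeed, if $v_1=v_i$ for some $i\ne1$, the term $I=\{1,i\}$ already equals the left side. Otherwise $v_1$ is a source. We then remove the component containing it, and drop the requirement that the rest be disjoint from this component.

We claim that
\begin{align}
\sum_{j,l}\lambda_j\lambda_l\,\cC(j,l)&\le k^-+2\eta,\label{eq:C1}\\
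\sum_j\lambda_j\,\cC(j,a)&\le1+o(1)&&(a\in J),\label{eq:C2}\\
\cC(S)+\sum_j\cC(j,S)+\sum_{j,l}\cC(j,l,S)&=o(1)&&(S\subseteq J,\ |S|\ge2).\label{eq:C3}
\end{align}
Estimate \eqref{eq:C3} follows from Lemma~\ref{lem:cycles}(b). For the other two, a connected set with two sources is either a path or contains a cycle. Those with a cycle account for the terms $2\eta$ and $o(1)$, by (G1) and Lemma~\ref{lem:cycles}(b).

To bound the paths, consider non-backtracking walks in $E^-$ between variables, including the empty walk. Give a walk ending at $l$ the value $\lambda_l\prod(r_i-1)^{-2}$, with one factor for each passage through a check. The walks from $j$ that do not begin with a specified edge $e\in E^-$ at $j$ have total value at most $1-1/r_{i(e)}$. This follows by induction on the maximum length, because
\[
\lambda_j+\sum_{e'\ne e}\frac{r_{i(e')}-1}{(r_{i(e')}-1)^2}\Big(1-\frac1{r_{i(e')}}\Big)
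=\lambda_j+\sum_{e'\ne e}\frac1{r_{i(e')}}=1-\frac1{r_{i(e)}},
\]
where $e'$ ranges over the edges of $E^-$ at $j$. The same computation with no excluded edge bounds the total value of all walks from $j$ by $1$. This proves \eqref{eq:C1} and \eqref{eq:C2}.

For $S\subseteq J$, define
\[
\alpha_0(S)=\Gamma(S),\qquad\alpha_1(S)=\sum_j\lambda_j\Gamma(j,S),\qquad
\alpha_2(S)=\sum_{j,l}\lambda_j\lambda_l\Gamma(j,l,S)-k^-\Gamma(S).
\]

\begin{lemma}
\label{lem:alpha}
For every $S\subseteq J$ and $a\in J$,
\begin{align*}
\alpha_0(S)&=\mathbf 1_{S=\emptyset}+o(1),&0\le\alpha_1(S)&\le\mathbf 1_{|S|=1}+o(1),\\
\alpha_2(S)&\le2\eta\,\mathbf 1_{S=\emptyset}+2\cdot\mathbf 1_{|S|=2}+o(1),&\alpha_1(\{a\})&\ge1-\tau^{\Delta}-o(1).
\end{align*}
\end{lemma}

\begin{proof}
The estimate for $\alpha_0$ follows from \eqref{eq:peel} and \eqref{eq:C3} by induction on $|S|$. For $\alpha_1$ and then $\alpha_2$, apply \eqref{eq:peel} with first entry $j$. Blocks $\mathbf v_I$ with two or more entries from $S$ contribute $o(1)$, by \eqref{eq:C3} and the bounds already obtained. The other blocks are $(j,l)$ and $(j,a)$ with $a\in S$. By \eqref{eq:C1} and \eqref{eq:C2},
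\[
\alpha_1(S)\le\sum_{a\in S}\alpha_0(S\setminus\{a\})+o(1),\qquad
\alpha_2(S)\le2\eta\,\alpha_0(S)+\sum_{a\in S}\alpha_1(S\setminus\{a\})+o(1).
\]
These give the upper bounds.

The lower bound concerns only the regular model. A path or cycle of bounded length has weight bounded away from zero. So by Lemma~\ref{lem:cycles}(b), every nonempty non-backtracking walk $\gamma$ in $E^-$ from $a$ through at most $\Delta$ checks is a path that avoids $J\setminus\{a\}$. Among the small sets without sources, those meeting $\gamma$ have total weight $o(1)Z(\emptyset)$: remove a component that meets $\gamma$ and apply Lemma~\ref{lem:cycles}(b). Those with at least $T/2$ edges have total weight at most $n^{-3}$. Any other such set can be joined to $\gamma$ to form a small set with $\gamma$ as a component. Thus a path $\gamma$ ending at $j$ contributes at least $(1-o(1))w(\gamma)$ to $\Gamma(j,a)$. If $a$ has degree $d_a$ in $E^-$, we obtain
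\[
\alpha_1(\{a\})+o(1)\ge\Big(1-\frac{d_a}r\Big)+\Big(1-\frac dr\Big)\frac{d_a}{r-1}\sum_{t=0}^{\Delta-1}\tau^t=1-\frac{d_a}r\tau^{\Delta}.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

Under $\E_0$, the $u_j$ with $j\notin J$ are uniform signs, independent of each other and of $(x_J,x'_J)$. So for any function $g$ of $(x_J,x_J')$ and any sequence $\mathbf v$,
\[
\cL\Big[g\prod_iu_{v_i}\Big]=Z(\emptyset)\sum_{S\subseteq J}\E_0[gu_S]\,\Gamma(\mathbf v,S).
\]
In particular, $\cL[1]=Z(\emptyset)+o(1)$. By \eqref{eq:Phi},
\begin{equation}
\label{eq:three}
\begin{split}
\frac{\cL[\Phi]}{Z(\emptyset)}={}&\sum_{S\subseteq J}\E_0[u_S]\,\alpha_2(S)+2\sum_{S\subseteq J}\E_0[Qu_S]\,\alpha_1(S)\\
&+\sum_{S\subseteq J}\E_0\big[(Q^2-2x^{\top}Mx-|\cD|)u_S\big]\alpha_0(S).
\end{split}
\end{equation}
Let $\Omega=\sum_{a\ne b}(\Sigma_0)_{ab}^2=\tr(\Sigma_0^2)-|J|\le J_0^2$. We bound the three terms using Lemma~\ref{lem:alpha}.
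\begin{enumerate}
\item We have $\E_0u_S=(\E_0\prod_{a\in S}x_a)^2\ge0$. So the first term is at most $2\eta+\Omega+o(1)$.
\item We have $\E_0[Qu_a]=(\Sigma_0M\Sigma_0)_{aa}=(\Sigma_0-\Sigma_0^2)_{aa}=-\sum_{b\ne a}(\Sigma_0)_{ab}^2$. So the second term is at most $-2\Omega(1-\tau^{\Delta})+o(1)$.
\item We have $M\Sigma_0=\Pi-\Sigma_0$, where $\Pi$ projects onto the range of $\Sigma_0$. Lemma~\ref{lem:cycles}(a) gives $\tr\Pi=|J|-|\cD|$. Hence $\E_0[x^{\top}Mx]=-|\cD|$ and $\E_0Q^2=\tr((\Pi-\Sigma_0)^2)=\Omega-|\cD|$. So the third term is $\Omega+o(1)$.
\end{enumerate}
The contributions of the short cycles cancel, and \eqref{eq:three} is at most $2\eta+2\Omega\tau^{\Delta}+o(1)\le3\eta+o(1)$. For large $n$, Lemma~\ref{lem:signs} now gives
\[
{\rm Var}\,X\le2\eta,\qquad\E[X^2Y]\le4\eta .
\]

Let $\mathcal B$ be the event $\rank B<m$. By Lemma~\ref{lem:rank} and \eqref{eq:Y}, it has probability $o(1)$, with $Y\ge-1$ on $\mathcal B$ and $Y\ge0$ off $\mathcal B$. Since $X^2\le2(X-1)^2+2$, we get $\E[X^2\mathbf 1_{\mathcal B}]\le5\eta$, and so $\E[X^2Y\mathbf 1_{\mathcal B^c}]\le9\eta$. We apply the inequalities of Chebyshev and Markov, and add the probability that $G$ is not good. With probability $1-O(\sqrt\eta)$,
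\[
\rank B=m,\qquad|X-1|\le\eta^{1/4},\qquad\sum_a(\zeta_a-1)^2=Y\le\sqrt\eta .
\]
On this event $\cM$ spans $\ker B$. Since $\Sigma^{1/2}\Lambda\Sigma^{1/2}\preceq\|\Lambda\|_{\rm op}\Sigma$, we also have $\Sigma\succeq P/(2\|\Lambda\|_{\rm op})$. The ratio $\mu/2^{n-H}$ is bounded above and below in terms of $J_0$ and $r$. This proves (ii). In the heavy model, $\mu=2^{n-H}$ and $(1-o(1))I\preceq\Lambda\preceq I$, which proves (i). As $\eta$ was arbitrary, the theorem follows.\qed

\section{Proofs of Proposition~\ref{prop:empty} and Theorem~\ref{thm:columns}: independent columns}
\label{sec:columns}

\begin{proof}[Proof of Proposition~\ref{prop:empty}]
A row of odd weight has no binary solution. Fix $t$. The first $t$ rows all have even weight with probability $2^{-t}\sum_{I\subseteq[t]}(1-2\pi_I)^n$, where $\pi_I$ is the probability that one column contributes an odd total weight to the rows in $I$. Under either convention, $\pi_I=(1+o(1))|I|d/m$. So the terms with $I\ne\emptyset$ are at most $e^{-dn/m}$, and the probability tends to $2^{-t}$. Now let $t\to\infty$.
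\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:columns}]
For even $N$, let $q_m(N)$ be the probability that $N$ uniform balls leave an even number in each of $m$ bins. Then $q_m(N)=2^{-m}\sum_a\binom ma(1-2a/m)^N$, and so
\[
2^{1-m}\le q_m(N)\le2^{1-m}(1+e^{-2N/m})^m .
\]
For even $t\le\bar r$, the conditioning multiplies the probability of $r_1=t$ by $q_{m-1}(N-t)/q_m(N)\le2(1+e^{-2\bar r})^m\le3$. By the Chernoff bound, the conditional probability of $r_1\le\delta\bar r$ is at most $3e^{-\bar r(1-\delta+\delta\log\delta)}$. This is $o(1/m)$ for a small constant $\delta>0$. Hence w.h.p.\ $\min_ir_i\ge\delta\bar r$.

Using $(2r)^{-1/2}\le p_r\le r^{-1/2}$ and the concavity of the logarithm, we get
\[
\tfrac m2\log_2(\delta\bar r)\le H\le\tfrac m2\log_2(2\bar r).
\]
Above the threshold, Markov's inequality applied given the row weights shows that $\cM$ is empty. Below it we have $m=o(n)$, so $\min_ir_i/d\ge\delta n/m\to\infty$. Given its row weights, $G$ is then distributed as in the heavy model, and Theorem~\ref{thm:main} applies with $\epsilon/2$.
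\end{proof}

\section{Proof of Theorem~\ref{thm:learning}: the learning phase}
\label{sec:learning}

Suppose that $\Sigma\succeq P/C$. Let $P_t$ project onto the part of $\ker B$ orthogonal to the first $t$ messages. The next message $x$ satisfies $\|P_tx\|^2\le n$ and $\E\|P_tx\|^2\ge(\tr P_t)/C$. It therefore enlarges the span with probability at least $(\tr P_t)/(Cn)$. Thus $\E\tr P_t\le ne^{-t/(Cn)}$, which proves the first assertion.

Now consider the regular model with $r\ge6$ and a good graph. We show that w.h.p.\ every nonzero vector in the row space with at most $r$ nonzero entries is a multiple of a row. The rows can then be found by solving one linear system for each of the $\binom nr$ supports.

It suffices to treat a vector $v$ of minimal support. We may scale it to have coprime integer entries. Then $qv=B^{\top}z$ for an integer $q$ and an integer vector $z$ with coprime entries.

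If $q$ is even, then all $z_i$ are odd by Lemma~\ref{lem:rank}, and $B^{\top}z$ vanishes outside $r$ coordinates. The argument modulo $4$ in that lemma bounds the probability of this by $O(n^r2^{m-n})$.

If $q$ is odd, let $I=\{i:z_i\text{ is odd}\}$. Then $\partial F_I$ is a nonempty subset of the support of $v$. By (G3), $F_I$ is small, possibly after complementing $I$ when $d$ is even. By (G4), each component of $F_I$ has at most one cycle, and hence average degree at most two. So $F_I$ has at least $(r-2)|I|$ leaves, all of which are sources. This forces $|I|=1$. The support of $v$ is then that of a row, and by minimality $v$ is a multiple of this row.\qed

\begin{remark}
The recall phase on the learned network is standard. Every message has a prescribed parity at each check, so $\cM$ lies in a coset of the binary code defined by $G$. For $d\ge5$ there are $\gamma>0$ and $\beta>3/4$ such that w.h.p.\ every set $S$ of at most $\gamma n$ variables has at least $\beta d|S|$ neighbors~\cite[Ch.~8]{RU}. On such a graph, bit flipping corrects $\Omega(n)$ adversarial errors~\cite{SS}. For example, $(d,r)=(5,12)$ gives a learnable binary memory with more than $2^{n/10}$ messages.
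\end{remark}

\noindent{\bf Concluding remarks}
For growing row weights, Theorem~\ref{thm:learning} supplies the matrix $A=DB$ from which dictionary learning starts. We have not reanalyzed that second step under the conditioning on even rows. Our theorems also leave open the window $H=(1+o(1))n$, where one may ask whether a dataset with slightly more than $2k$ messages already spans. Another question concerns entries in $\{\pm1,\dots,\pm L\}$. There the covariance of a single check is no longer a multiple of a projection, and $\Lambda$ would need a correction at every check.

\appendix
\begin{center}{\large Appendix}\end{center}

For fixed $d$ and $r$, it is standard that a uniform matching produces no parallel edges with probability tending to $e^{-(d-1)(r-1)/2}$. The conditioning in the regular model therefore increases expected weights by at most a constant factor, and we work with the unconditioned matching below.

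\section{Small subgraphs and proof of Lemma~\ref{lem:small}}

Let $F$ be connected, with $2\ell\le2T$ edges and cycle rank $c$. Its odd-degree vertices are its sources. By Euler's theorem it splits into $q=\max(1,|\partial F|/2)$ nonempty trails that start and end at variables. Listing these trails gives $2\ell+q\le3\ell$ vertex positions: $\ell$ checks, $2q$ end variables and $\ell-q$ interior variables. Since $F$ has $2\ell+1-c$ vertices, exactly $\nu=q-1+c$ positions repeat an earlier vertex.

There are at most $\ell^{q-1}$ choices for the trail lengths and $(3\ell)^{\nu}$ for the repeated positions. We then choose the vertex and its half-edges at each position in turn, keeping track of the weight.
\begin{itemize}
\item A new end variable gives a factor of at most $nd$, and a new interior variable at most $nd(d-1)$. For a repeated variable, $n$ is replaced by $2\ell$.
\item A new check gives at most $m':=\sum_ir_i(r_i-1)/(r_i-1)^2$, and $m'\ge m$.
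\item A repeated check can be chosen in at most $\ell$ ways. At its $b$th visit there are $(r_i-2b+2)(r_i-2b+1)$ choices of half-edges, and by \eqref{eq:c} the weight is multiplied by $(2b-1)^2/(r_i-2b+1)^2$. The resulting factor is at most $8\ell^3$.
\end{itemize}
So each repetition multiplies the bound by at most $8\ell^3/m$. The chosen half-edges are matched as required with probability $1/(N(N-1)\cdots(N-2\ell+1))\le2N^{-2\ell}$. Moreover,
\[
(nd)^{2q}\big(nd(d-1)\big)^{\ell-q}(m')^{\ell}N^{-2\ell}=\Big(\frac{nd}{d-1}\Big)^q\tau^{\ell}\le(2n)^q\tau^{\ell}.
\]
As $m\ge n^{\epsilon}$, we have $24\ell^4/m\le1/2$, and we can sum over $\nu$. The sets with given $\ell$ and $q$ and with cycle rank at least $c$ have expected total weight at most
\[
4\ell^{q-1}(2n)^q\,\tau^{\ell}\,\big(24\ell^4/m\big)^{q-1+c}.
\]
For $q=c=1$ this is at most $256\,\ell^4\tau^{\ell-1}$. When $\ell=1$, the sets in (a) are pairs of parallel edges, whose expected total weight is $nd(d-1)m'/(2N(N-1))\le\tau$. This proves (a). In the regular model, $m=\Theta(n)$ and $\tau<1$ is fixed. Taking $c=2$ and summing over $\ell$ and the boundedly many $q$ proves (b).\qed

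\section{Large subgraphs and proof of Lemma~\ref{lem:large}}

Let $\xi,\xi'$ be independent uniform zero-sum vectors in $\{\pm1\}^r$. Define
\[
g_r(y)=\E\prod_{a=1}^r(1+y\xi_a\xi'_a)=\sum_t\binom rtc_{r,t}^2y^t,\qquad
\Psi_r(h)=\E e^{h\langle\xi,\xi'\rangle}=(\cosh h)^rg_r(\tanh h).
\]

\begin{lemma}
\label{lem:slice}
Let $r\ge4$ be even and $\kappa=\log_2\binom r{r/2}$. Then $\Psi_r(h)\le\big(\cosh(rh/\kappa)\big)^{\kappa}$ for all $h\ge0$.
\end{lemma}

\begin{proof}
Write $r=2\rho$. Then $\langle\xi,\xi'\rangle=r-4b$, where $b\in\{0,\dots,\rho\}$ has probability proportional to $\binom\rho b^2$. Tilt this law by $e^{-4hb}$, and let $\rho\delta$ and $V$ be the mean and variance of $b$ after tilting. The identity $b\binom\rho b=(\rho-b+1)\binom\rho{b-1}$ gives $\E b^2=e^{-4h}\E(\rho-b)^2$, that is,
\[
V(1-e^{-4h})=\rho^2\big(e^{-4h}(1-\delta)^2-\delta^2\big).
\]
Define $\phi(h)$ by $\delta/(1-\delta)=e^{-2\phi}$, so that $(\log\Psi_r)'=r(1-2\delta)=r\tanh\phi$. Differentiating once more gives $16V=4r\delta(1-\delta)\phi'$. Therefore, for $h>0$,
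\begin{equation}
\label{eq:ode}
\phi'=r\,\frac{\sinh(2\phi-2h)}{\sinh2h}.
\end{equation}

Put $a=r/\kappa$, which lies in $(1,2)$. Let $f(h)=\kappa\log\cosh(ah)-\log\Psi_r(h)$ and $\beta(h)=\phi(h)-ah$. Then $f(0)=f(\infty)=0$, and $f'=r(\tanh ah-\tanh\phi)$ has the sign of $-\beta$. As $h\to\infty$ we have $\delta\sim\rho e^{-4h}$, so $\phi=2h+O(1)$ and $\beta\to\infty$. At a positive zero of $\beta$, equation \eqref{eq:ode} gives
\[
\beta'(h)=\chi(h):=r\,\frac{\sinh(2(a-1)h)}{\sinh2h}-a .
\]
The function $\chi$ is strictly decreasing because $0<a-1<1$.

Suppose that $f$ has a negative minimum, at $h_0>0$. Then $f'(h_0)=0$ and $f''(h_0)\ge0$, so $\beta(h_0)=0$ and $\chi(h_0)\le0$. Since $f(\infty)>f(h_0)$, there is $h_1>h_0$ with $\beta(h_1)<0$. At the first zero $h_2>h_1$ of $\beta$ we have $\chi(h_2)=\beta'(h_2)\ge0$. This contradicts $\chi(h_2)<\chi(h_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
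We use the generating function method for weight enumerators of LDPC codes~\cite{RU}. Passing from $F$ to $E\setminus F$ preserves the weight, and either preserves or complements the set of sources. For $T/2\le t\le N/2$, let $W_t$ be the expected total weight of the $t$-edge sets with at most $s$ or at least $n-s$ sources. Since $N\le n^2$, it suffices to show that
\begin{equation}
\label{eq:goal}
W_t\le n^{O(1)}e^{-\epsilon\min(t,n)/16}.
\end{equation}

A given set of $t$ variable half-edges is matched to a uniform set of $t$ check half-edges. Its expected weight is thus the coefficient of $y^t$ in $\prod_ig_{r_i}(y)$, divided by $\binom Nt$. The even subsets of the half-edges at one variable have generating function $a(x)=\frac12((1+x)^d+(1-x)^d)$. For $0<x\le1$, the generating function of the odd subsets is at most $a(x)$. So there are at most $2(n+1)^sa(x)^nx^{-t}$ admissible sets of variable half-edges. If $xy=t/(N-t)$, then $\binom Nt(xy)^t$ is the largest term in the expansion of $(1+xy)^N$. Hence
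\[
W_t\le2(n+1)^s(N+1)\,\Theta,\qquad\Theta=\frac{a(x)^n\prod_ig_{r_i}(y)}{(1+xy)^N}.
\]

Take $y=\tanh h$ and $x=\tanh(h/(d-1))$, with $h$ chosen so that $xy=t/(N-t)$. The case $t=N/2$ is the limit $h\to\infty$. Put $\varphi(\theta)=(1-\theta)\log\cosh(h/(1-\theta))$ and $\theta_i=\log_2(1/p_{r_i})/r_i$, so that $\sum_ir_i\theta_i=H$. The addition formula for $\cosh$ and Lemma~\ref{lem:slice} give
\[
\log\Theta=\sum_i\log\Psi_{r_i}(h)-(N-n)\log\cosh\frac{dh}{d-1}\le\sum_ir_i\varphi(\theta_i)-N\varphi(1/d).
\]
We have $\varphi'(\theta)=K(h/(1-\theta))$, where
\[
K(v)=v\tanh v-\log\cosh v=\int_0^v\frac{z\,dz}{\cosh^2z}.
\]
The integral shows that $K$ is increasing, that $K(bv)\le b^2K(v)$ for $b\ge1$, and that $K(v)\ge\frac12\tanh^2v$.

In the regular model, all $\theta_i$ equal $H/N\le(1-\epsilon)/d$, so $\log\Theta\le-\epsilon nK(h)$. In the heavy model $\max_i\theta_i\to0$, so
\[
\varphi(\theta_i)\le\varphi(0)+(1+o(1))\theta_iK(h),\qquad\varphi(1/d)\ge\varphi(0)+K(h)/d,
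\]
and $\log\Theta\le\big((1+o(1))H-n\big)K(h)$. In both models, $\log\Theta\le-\epsilon ny^2/4$ for large $n$.

Finally, $t\le Nxy\le2nh^2$ and $y\ge\frac34\min(h,1)$. Hence $ny^2\ge\min(t,n)/4$, which proves \eqref{eq:goal}.
\end{proof}

\end{document}
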